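# A Minimal Unification Algorithm for GP 2 without Left-Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflicts between rule schemata of the graph programming language GP 2 are found by unifying their left-hand labels. Hristakiev and Plump gave a terminating, sound and complete algorithm for this task, assuming left-linear rule schemata without string concatenation or unary minus. We remove these assumptions. For every finite system of equations between simple (left-hand) expressions, modulo the associativity, unit and sign laws, our algorithm computes finitely many substitution schemata with numerical exponents. Each choice of a schema and its exponents gives a unifier, and each unifier is an instance of exactly one such choice. The output therefore describes a minimal complete set of unifiers, even when that set is infinite. A system with $N$ occurrences of atoms and character expressions yields at most $2^{N/2}$ schemata, and this bound is attained. Unifiability is NP-complete, whereas under the original assumptions the minimal set can be listed with polynomial delay. The finite description, without the bound $2^{N/2}$, and NP-completeness extend to arbitrarily nested lists with at most one list variable per list.

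## 1 Introduction

A program in GP 2 [Plu12] may choose among several rules and matches, so two runs on the same graph can end differently. Critical pair analysis looks for such behaviour by overlaying the left-hand graphs of rule schemata. An overlay can occur in a host graph only if the labels placed on top of each other can be made equal. Hence the analysis needs a finite description of all solutions of a system of label equations.

Hristakiev and Plump [HP17a] compute finite complete sets of unifiers for this purpose, and symbolic critical pairs are developed in [HP17b, Hri17]. The theorem of [HP17a] assumes that no list variable is repeated in a left-hand graph. It excludes string concatenation and unary minus, and the computed sets need not be minimal. Moreover, equations are solved separately and their solutions are united, which requires that the equations share no variables of any type.

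Repeated list variables are a real obstacle. It is observed in [HP17a] that
$$\langle\, x:1 = y,\;\; 1:x = y \,\rangle$$
has an infinite minimal complete set of unifiers. That set is nevertheless given by the single schema $\{x\mapsto 1^k,\ y\mapsto 1^k:1\}$ with $k\ge 0$. We show that finitely many schemata suffice for every system that GP 2 overlays can produce.

General results on word equations do not give this. Satisfiability is in PSPACE, also for sequences over an element theory in PSPACE [JLMR23], and all solutions of a word equation can be represented by a finite graph [Pla06]. Finite parametric solutions, however, need not exist beyond three unknowns [Hme71]. For nested lists, Kutsia [Kut07] proves decidability and gives a complete procedure. It need not terminate, although it does in special cases such as list variables in last position only. One list variable per bracket level, combined with linearity, also underlies Turchin's generalised matching for Refal [Tur86].

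Several of our tools are known. Parametric words are due to Hmelevskii [Hme71]. We use the classical analysis of $\alpha z=z\beta$ [LS62] and the theorem of Fine and Wilf [FW65], and classifying solutions by length is standard for one-variable equations [Jez16]. Eisenhofer et al. [ESBK26] pad string equations with symbolic characters and introduce powers along cycles of equations, in a satisfiability procedure that is not guaranteed to terminate. Our approach is to cut all connected variables down to one common core and to branch on the length of this core. The branches exclude each other, which gives minimality without subsumption tests.

Section 3 presents the algorithm and shows that it terminates, is sound and complete, and has minimal output of optimal worst-case cardinality. The central lemma is proved in Section 4. Section 5 determines the complexity of unifiability, and Section 6 treats nested lists.

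## 2 GP Rule Schemata

We recall what is needed from [Plu12, HP17a]. Each variable has one of the types `char`, `string`, `int`, `atom` and `list`. Expressions are identified modulo the following laws:

- list concatenation "$:$" is associative with unit `empty`;
- string concatenation "$.$" is associative with unit `""`, and a literal is the concatenation of its characters;
- $-(-t)=t$, and minus is evaluated on constants (the *sign laws*).

Without string concatenation and minus, this is the theory AU of [HP17a]. As there, the other integer-valued operators are free symbols. They may occur in unifiers, and we let `length` take any expression so that expressions are closed under substitution.

We work with normal forms:

- A *character expression* is a character or a `char` variable.
- A *string expression* is a word over character expressions and string variables.
- An *integer expression* is an integer, or $t$ or $-t$, where $t$ is an `int` variable or is headed by a free operator.
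- An *atom* is an integer expression, a string expression or an atom variable.
- A *list* is a word over atoms and list variables, called its *items*.

In particular, the empty string is an atom and counts as one item of a list.

**Definition 1 (Simple expression).** A list is *simple* if at most one of its items is a list variable, each of its string expressions has at most one occurrence of a string variable, and each of its integer expressions is a constant, a variable or a negated variable.

This is the condition on left-hand labels in [Plu12], with unary minus and `char` variables admitted. A rule schema is *left-linear* if no list variable occurs twice in its left-hand graph. We do not assume this.

An *overlay* of two rule schemata with disjoint variables pairs some nodes and edges of their left-hand graphs one-to-one. It induces one equation between simple lists for each pair. Marks and rule conditions play no part in these equations.

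## 3 Unification

After fixing terminology, we give the algorithm in Subsection 3.2 and establish its properties in Subsections 3.3 and 3.4.

### 3.1 Preliminaries

A *substitution* maps variables to expressions of their type or a subtype. Substitutions are written on the right and composed from left to right.

**Definition 2 (Unification problem).** A *unification problem* $P$ is a finite set of equations between simple lists, in which variables may be shared arbitrarily. A *unifier* is a substitution $\theta$ with $L\theta=M\theta$ for every equation $L=M$ of $P$.

We call $\theta$ an *instance* of $\sigma$, written $\sigma\le\theta$, if $\theta$ agrees on $\mathrm{Var}(P)$ with $\sigma\lambda$ for some $\lambda$. A set of unifiers is *complete* if every unifier is an instance of a member, and *minimal* if its members are incomparable.

A *substitution schema* is like a substitution, except that its lists and strings may contain powers $(c_1\cdots c_g)^k$. The $c_i$ are atoms or character expressions, respectively, and $k$ is a *parameter*. A *valuation* $\nu$ assigns numbers in $\mathbb N=\{0,1,\dots\}$ to the parameters of a schema $\sigma$ and turns it into a substitution $\sigma_\nu$.

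**Definition 3 (Basis).** A *basis* of $P$ is a finite set of schemata such that every $\sigma_\nu$ is a unifier, and for every unifier $\theta$ there is exactly one pair $(\sigma,\nu)$ with $\sigma_\nu\le\theta$.

**Lemma 1.** *The substitutions $\sigma_\nu$ of a basis form a minimal complete set of unifiers, and no complete set has smaller cardinality. In particular, a finite complete set exists if and only if the basis has no parameters.*

*Proof.* Completeness and minimality are immediate from the definition. Let $\mathcal C$ be any complete set. For each pair $(\sigma,\nu)$ there are $\gamma\in\mathcal C$ and a pair $(\sigma',\nu')$ with $\sigma'_{\nu'}\le\gamma\le\sigma_\nu$. By uniqueness the two pairs coincide, so $\sigma_\nu\le\gamma$. By uniqueness again, different pairs need different $\gamma$. ∎

### 3.2 Unification Algorithm

One splitting procedure is used at two levels.

| Level | Letters | Sequence variables | Fresh letters |
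|---|---|---|---|
| list | atoms | list variables | atom variables |
| string | character expressions | string variables | `char` variables |

A *flat system* $S$ consists of a finite set $X$ of sequence variables and finitely many equations between words over letters and $X$. Each side has at most one occurrence of a sequence variable. A unification problem is a flat system at list level.

An *interpretation* is a word morphism $h$ that maps letters to letters and sequence variables to words, which may contain sequence variables. It may map any letter to any letter. It *solves* $S$ if it equalises all equations. Every substitution induces an interpretation.

The procedure splits $S$ into *branches* $(\tau,D)$. Here $\tau$ is a schema that maps $X$ to words over fresh symbols, and $D$ is a set of equations between letters. For equally long words $U,U'$ of letters, $[U=U']$ denotes the set of equations between corresponding letters. All arbitrary choices below are made in a fixed way.

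**Preprocessing.** An equation $U=U'$ without sequence variables contributes $[U=U']$ to every branch. If $|U|\ne|U'|$, there is no branch.

The *graph* of $S$ has vertex set $X$. Each equation
$$e:\quad u\,x\,v=u'\,y\,v' \qquad (x,y\in X)$$
is an edge between $x$ and $y$, possibly a loop. An equation with exactly one occurrence of a sequence variable is an *anchor* of that variable's connected component.

Fix a component $C$. The *offsets* of an edge are
$$l_e=|u|-|u'|,\qquad r_e=|v|-|v'|.$$
If $\sum_e|l_e|\le\sum_e|r_e|$ in $C$, give each edge the *weight* $|l_e|$. Otherwise give each edge the weight $|r_e|$. Choose a spanning tree of minimum weight.

Let $p,q\colon C\to\mathbb N$ be the unique functions with minimum $0$ such that
$$p(y)-p(x)=l_e,\qquad q(y)-q(x)=r_e\qquad\text{for all tree edges } e.$$
Put $m=\min_{x\in C}(p(x)+q(x))$. For every edge define
$$\delta_e=p(x)+l_e-p(y),\qquad \delta'_e=q(x)+r_e-q(y).$$
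If $\delta_e+\delta'_e\neq0$ for some edge, there is no branch. Otherwise swap sides where necessary so that every *shift* $\delta_e$ is non-negative.

Let $\pi$ map each $x\in C$ to $\bar p_x\,z\,\bar q_x$. Here $\bar p_x$ and $\bar q_x$ consist of $p(x)$ and $q(x)$ fresh letters, all distinct, and $z$ is one fresh sequence variable, the *core* of $C$. Under $\pi$, the edge $e$ takes the form
$$U\,\alpha_e\,z\,V=U'\,z\,\beta_e\,V',\qquad |U|=|U'|,\quad |V|=|V'|,\quad |\alpha_e|=|\beta_e|=\delta_e. \tag{1}$$
Let $D_0$ be the union of $[U=U']\cup[V=V']$ over the edges of $C$.

A component without anchors is *balanced* if all its shifts are $0$, and *periodic* otherwise. For a periodic component, let $g$, $\delta_{\min}$ and $\delta_{\max}$ be the greatest common divisor, minimum and maximum of the positive shifts. Put
$$T=\begin{cases}0&\text{if exactly one edge has positive shift,}\\ \delta_{\max}+\delta_{\min}-g&\text{otherwise.}\end{cases}$$
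Note that $g$ divides $T$.

**Branching rules.** There are three kinds of branches for $C$.

- **Fixed$(n)$**, for $n\ge-m$. The map $\tau$ sends each $x$ to $p(x)+q(x)+n$ fresh letters, all distinct. The set $D$ is the union of $[L\tau=M\tau]$ over the edges and anchors $L=M$ of $C$. The branch is omitted if $|L\tau|\neq|M\tau|$ for one of them.
- **Open.** This is $(\pi,D_0)$.
- **Periodic$(j)$**, for $0\le j<g$. Take a word $c=c_1\cdots c_g$ of fresh letters and a fresh parameter $k$, and put $\tilde c=c_{j+1}\cdots c_g\,c_1\cdots c_j$. Obtain $\tau$ from $\pi$ by replacing $z$ with $c^{T/g}\,c^k\,c_1\cdots c_j$, and put
$$D=D_0\cup\bigcup_{\delta_e>0}\big([\alpha_e=c^{\delta_e/g}]\cup[\beta_e=\tilde c^{\,\delta_e/g}]\big).$$

They are used as follows.

| Component | Branches |
|---|---|
| with a chosen anchor $uxv=U$ | Fixed$(n_0)$ for $n_0=\lvert U\rvert-\lvert uv\rvert-p(x)-q(x)$, provided $n_0\ge-m$ |
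| balanced | Fixed$(n)$ for $-m\le n<0$, and Open |
| periodic | Fixed$(n)$ for $-m\le n<T$, and Periodic$(j)$ for $0\le j<g$ |

A branch of $S$ is the union of one branch for each component, with disjoint fresh symbols, together with the letter equations from preprocessing.

**Elimination.** Equations between simple integer expressions, or between character expressions, are solved in the usual way. Delete $t=t$, and fail on two distinct constants. For $n=-n$, apply $\{n\mapsto0\}$. Any other equation can be written as $n=t$ with a variable $n$ not in $t$, and then we apply $\{n\mapsto t\}$.

The only integer expression equal to its negative is $0$. Hence every step $\varphi$ satisfies $\varphi\theta=\theta$ for all solutions $\theta$. Elimination thus fails only if there is no solution. Otherwise it returns, in polynomial time, a solution $\varphi$ with $\varphi\theta=\theta$ for all solutions $\theta$.

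**The algorithm.** For each branch $(\tau,D)$ of $P$ at list level, $\mathsf{Unify}(P)$ does the following.

1. Partition the atoms of $P$ and the fresh atom variables into the classes of the equivalence generated by $D$. Discard the branch if a class contains both an integer and a string expression.
2. For each class $K$, let $\mathrm{val}(K)$ be an integer expression in $K$ if there is one, a fresh string variable $w_K$ if $K$ contains a string expression, and an atom variable in $K$ otherwise. Let $\mu$ map each atom variable in $K$ to $\mathrm{val}(K)$.
3. Let $I$ consist of the equations $t=\mathrm{val}(K)$ for all classes $K$ and integer expressions $t\in K$. Solve $I$ by elimination, obtaining $\iota$, or discard the branch.
4. Let $S'$ be the flat system at string level with the equations $w_K=t$ for all classes $K$ and string expressions $t\in K$.
5. For each branch $(\tau',D')$ of $S'$, run elimination on $D'$. If it returns $\chi$, output $\tau\mu\iota\tau'\chi$, restricted to $\mathrm{Var}(P)$.

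In step 5, substitutions are also applied inside powers.

**Example 1.** For $a:x=y:2$, with an atom variable $a$, we get $p(y)=q(x)=1$, $p(x)=q(y)=0$ and $m=1$. The branches Fixed$(-1)$ and Open give
$$\{a\mapsto2,\ x\mapsto\mathtt{empty},\ y\mapsto\mathtt{empty}\}\quad\text{and}\quad\{x\mapsto z:2,\ y\mapsto a:z\}.$$
The algorithm of [HP17a] also returns a third, redundant unifier.

**Example 2.** Let $s$ be a string variable and $\mathtt o$ a character, and consider
$$\langle\,(\mathtt o.s):x=y,\;\; x:(s.\mathtt o)=y\,\rangle.$$
The only list-level branch is Periodic$(0)$, and it puts $\mathtt o.s$ and $s.\mathtt o$ into one class. The system $S'$ is periodic as well. Up to collecting powers, the output is
$$\{s\mapsto \mathtt o^{k'},\ \ x\mapsto(\mathtt o^{k'+1})^k,\ \ y\mapsto(\mathtt o^{k'+1})^{k+1}\},$$
where the inner powers are strings and the outer powers are lists.

### 3.3 Termination and Soundness

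For a branch $B=(\tau,D)$ and a valuation $\nu$, let $\mathrm{Len}(B,\nu)$ be the set of functions $x\mapsto|h(x\tau_\nu)|$ on $X$, where $h$ ranges over all interpretations. The following lemma is proved in Section 4.

**Lemma 2 (Splitting Lemma).** *Let $S$ be a flat system with $N$ occurrences of letters.*

1. *If $(\tau,D)$ is a branch and $h$ solves $D$, then $h(L\tau_\nu)=h(M\tau_\nu)$ for all $\nu$ and all equations $L=M$ of $S$.*
2. *If $h$ solves $S$, there are a branch $(\tau,D)$, a valuation $\nu$ and an interpretation $h'$ that differs from $h$ only on fresh symbols, solves $D$, and satisfies $h'(x\tau_\nu)=h(x)$ for all $x\in X$.*
3. *The sets $\mathrm{Len}(B,\nu)$ for different pairs $(B,\nu)$ are disjoint.*
4. *There are at most $2^{\lfloor N/2\rfloor}$ branches. Each component has at most $2N+1$ branches, computable in polynomial time.*

For a problem $P$, let $N_1$ count the occurrences of atoms as items, and let $N_2$ count the occurrences of character expressions in these atoms. Put $N=N_1+N_2$, and let $\kappa$ be the number of list and string variables.

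**Theorem 1 (Termination).** *$\mathsf{Unify}(P)$ outputs at most $\min\{2^{\lfloor N/2\rfloor},(2N+1)^\kappa\}$ schemata, each of polynomial size. Its running time is at most this bound times a polynomial in the size of $P$.*

*Proof.* Each string expression occurs once in $S'$, so $S'$ has at most $N_2$ occurrences of letters. Lemma 2(4) bounds the number of pairs of branches by $2^{\lfloor N_1/2\rfloor}2^{\lfloor N_2/2\rfloor}$.

An anchored component has at most one branch. Every other component, at either level, contains a list or string variable of $P$. This gives the second bound. Each branch and each pair of branches is processed in polynomial time. ∎

**Theorem 2 (Soundness).** *If $\mathsf{Unify}(P)$ outputs $\sigma$, then every $\sigma_\nu$ is a unifier of $P$.*

*Proof.* Since $\chi$ solves $D'$, Lemma 2(1) shows that $\tau'_\nu\chi$ solves $S'$. Put $\rho=\mu\iota\tau'_\nu\chi$. Then $t\rho=\mathrm{val}(K)\rho$ for every $t$ in a class $K$. This holds for atom variables by the definition of $\mu$, for integer expressions because $\iota$ solves $I$, and for string expressions because $\tau'_\nu\chi$ solves $S'$. Hence $\rho$ solves $D$, and $\tau_\nu\rho$ solves $P$ by Lemma 2(1). ∎

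### 3.4 Completeness and Minimality

**Theorem 3 (Completeness and minimality).** *For every unification problem $P$, the output of $\mathsf{Unify}(P)$ is a basis of $P$.*

*Proof.* In view of Theorem 2, we must show that each unifier $\theta$ is an instance of $\sigma_\nu$ for exactly one pair $(\sigma,\nu)$.

*Existence.* We change $\theta$ three times, each time on new fresh variables only, so earlier equalities persist.

By Lemma 2(2), there are a branch $(\tau,D)$, a valuation $\nu$ and values for the fresh variables such that $\theta$ solves $D$ and $\tau_\nu\theta=\theta$. All atoms of a class $K$ then have the same value. An integer expression never equals a string expression, so step 1 succeeds.

Give each $w_K$ the common value of its class, which is a string expression. Now $\mu\theta=\theta$, and $\theta$ solves $I$ and $S'$. Hence step 3 succeeds and $\iota\theta=\theta$.

Apply Lemma 2(2) to $S'$. This gives a branch $(\tau',D')$, an extension of $\nu$, and values for the new fresh variables such that $\theta$ solves $D'$ and $\tau'_\nu\theta=\theta$. Hence step 5 succeeds and $\chi\theta=\theta$. Altogether $\tau_\nu\mu\iota\tau'_\nu\chi\theta=\theta$, so $\sigma_\nu\le\theta$.

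*Uniqueness.* Suppose that $\theta=\sigma_\nu\lambda$ on $\mathrm{Var}(P)$, where $\sigma$ comes from $B=(\tau,D)$ and $B'=(\tau',D')$. The function $x\mapsto|x\theta|$ on list variables lies in $\mathrm{Len}(B,\nu)$. By Lemma 2(3), $\theta$ determines $B$ and the values of its parameters. It therefore determines $S'$.

For a string variable $s$ of $P$ we have $s\tau'_\nu\chi\lambda=s\theta$. For a string expression $t\in K$ we have $w_K\tau'_\nu\chi\lambda=t\theta$, because $\tau'_\nu\chi$ solves $S'$. The lengths of these strings thus depend only on $\theta$, and they form a member of $\mathrm{Len}(B',\nu)$. By Lemma 2(3), $\theta$ also determines $B'$ and the values of its parameters. ∎

Call a problem *plain* if every string expression that contains a string variable is that variable alone. The problems of [HP17a] are plain. For a plain problem, each component of $S'$ is anchored or has only zero offsets. So $S'$ has at most one branch and introduces no parameter.

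**Corollary 1.**

1. *A plain problem induced by an overlay has a finite minimal complete set of unifiers as soon as one of the two rule schemata is left-linear.*
2. *For every even $N$, some overlay of two left-linear rule schemata induces a problem for which every basis and every complete set has at least $2^{N/2}$ members.*

*Proof.* (1) Every edge has an endpoint of degree one, so the graph is a forest and no component is periodic. Apply Lemma 1.

(2) Take the equations $a_i:x_i=y_i:b_i$ for $1\le i\le N/2$, with distinct atom variables $a_i,b_i$ and list variables $x_i,y_i$. Each equation has two branches, as in Example 1, and no combination is discarded. By Lemma 1, every complete set has at least $2^{N/2}$ members and no basis has parameters. ∎

## 4 Proving the Splitting Lemma

Components have disjoint sequence variables and disjoint fresh symbols, and equations without sequence variables are replaced by equivalent ones. For parts (1)–(3) it therefore suffices to treat one component $C$. We use the following result.

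**Theorem (Fine and Wilf [FW65]).** *Let $A,A'$ be non-empty words. If the infinite words $A^\omega$ and $A'^{\,\omega}$ have a common prefix of length $|A|+|A'|-\gcd(|A|,|A'|)$, then $A$ and $A'$ are powers of a common word.*

Let $h$ solve the equations of $C$. Every edge gives $|h(y)|-|h(x)|=l_e+r_e$. By the tree edges, the *core length*
$$n=|h(x)|-p(x)-q(x) \tag{2}$$
is independent of $x\in C$. Clearly $n\ge-m$. The other edges now give $\delta_e+\delta'_e=0$, so preprocessing does not reject $C$.

A fresh letter cannot be mapped to a sequence variable. We must therefore locate the sequence variables in the words $h(x)$.

**Lemma 3.** *Suppose that $h$ solves the equations of $C$ and some $h(x)$ with $x\in C$ contains a sequence variable. Then $C$ is balanced, $n\ge1$, and for every $x\in C$ the first $p(x)$ and the last $q(x)$ symbols of $h(x)$ are letters.*

*Proof.* Since $h$ maps letters to letters, containing a sequence variable propagates along edges. So every $h(x)$ contains one, and $C$ has no anchor.

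Let $f(x)$ be the number of symbols before the first sequence variable in $h(x)$. Every edge gives $|u|+f(x)=|u'|+f(y)$, that is, $f(y)-f(x)=l_e$. By the tree edges, $f-p$ is constant. Hence all shifts vanish. The constant is non-negative because $p$ attains $0$, so $f\ge p$.

By the symmetric argument, at least $q(x)$ letters follow the last sequence variable of $h(x)$. Together these bounds give $n\ge1$. ∎

**Proof of Lemma 2.**

*Part (1).* For Fixed the claim is immediate, and for Open it follows from (1). For Periodic$(j)$ it follows from (1) and the identity $c^d Z=Z\,\tilde c^{\,d}$, which holds for every $d$ and every word $Z=c^ic_1\cdots c_j$.

*Part (2).* Let $h$ be a solution with core length $n$.

**Case 1.** *$C$ is anchored, or balanced with $n<0$, or periodic with $n<T$.*

If $C$ is anchored, comparing lengths in the chosen anchor gives $n=n_0$. So Fixed$(n)$ is listed for $C$. It is not omitted, because it assigns the same lengths as $h$. By Lemma 3, all $h(x)$ consist of letters. Let $h'$ map the fresh letters of $x\tau$ to these letters in order. Then $h'$ solves $D$.

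In the remaining cases $n\ge0$. Write $h(x)=F_xZ_xG_x$ with $|F_x|=p(x)$ and $|G_x|=q(x)$. For a tree edge, $Z_x$ and $Z_y$ occupy the same positions in the two equal sides. So all $Z_x$ are one word $Z$ of length $n$.

By Lemma 3, $F_x$ and $G_x$ consist of letters. We may thus put $h'(\bar p_x)=F_x$, $h'(\bar q_x)=G_x$ and $h'(z)=Z$. Comparing factors in (1) shows that $h'$ solves $D_0$ and that
$$A_eZ=ZB_e,\qquad\text{where } A_e=h'(\alpha_e),\ B_e=h'(\beta_e). \tag{3}$$

**Case 2.** *$C$ is balanced and $n\ge0$.* The branch Open is as required.

**Case 3.** *$C$ is periodic and $n\ge T$.*

Consider the edges with $\delta_e>0$. By (3), $A_e^iZ=ZB_e^i$ for all $i$, so $Z$ is a prefix of $A_e^\omega$. We claim that there is a word $R$ of $g$ letters with $A_e=R^{\delta_e/g}$ for all these edges.

This is trivial if there is only one such edge. Otherwise let $e_0$ have shift $\delta_{\min}$. For every edge $e$ with positive shift,
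$$|Z|\ge\delta_{\max}+\delta_{\min}-g\ge\delta_e+\delta_{e_0}-\gcd(\delta_e,\delta_{e_0}).$$
By the theorem of Fine and Wilf, every $A_e$ is a power of the primitive root of $A_{e_0}$. The length of this root divides all shifts, and hence divides $g$. The claim follows.

Write $n=T+gi+j$ with $i\ge0$ and $0\le j<g$, and write $R=R_1R_2$ with $|R_1|=j$. As a prefix of $R^\omega$, the word $Z$ equals $R^{T/g+i}R_1$. Therefore $A_eZ=Z(R_2R_1)^{\delta_e/g}$, and (3) gives $B_e=(R_2R_1)^{\delta_e/g}$. So Periodic$(j)$ is as required, with $h'(c)=R$ and $\nu(k)=i$.

*Part (3).* On $C$, the set $\mathrm{Len}(B,\nu)$ consists of the functions $p+q+n$, where
$$\begin{array}{ll} n=n_1&\text{for Fixed}(n_1),\\ n\ge0\text{ is arbitrary}&\text{for Open},\\ n=T+g\,\nu(k)+j&\text{for Periodic}(j).\end{array} \tag{4}$$
For the branches listed for $C$, these possibilities exclude each other.

*Part (4).* Let $W$ be the total weight of $C$ and $W_0$ the weight of its tree. Suppose that the weights are the $|l_e|$. The other case is symmetric, since $\delta_e=-\delta'_e$.

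Any two values of $p$ differ by at most $W_0$. Evaluating $p+q$ at a zero of $q$ gives $m\le W_0$. Also $\delta_e\le W_0+|l_e|$ for every edge. An anchored component has at most one branch, and a balanced one has at most $m+1\le W+1$.

Now let $C$ be periodic, with $d$ edges of positive shift. Such an edge $e$ is not in the tree, and the cycle it closes has positive weight. Since the tree has minimum weight, $e$ is a heaviest edge of this cycle, so $|l_e|\ge1$. It follows that
$$m\le W-d\qquad\text{and}\qquad\delta_{\max}\le W-d+1.$$
The number of branches is at most $m+T+g$. For $d=1$ this is at most $2W-1$. For $d\ge2$ it equals $m+\delta_{\max}+\delta_{\min}\le 3W-4$.

Each of $1$, $W+1$, $2W-1$ and $3W-4$ is at most $2^W$ and at most $3W+1$. By the choice of weights, $2W\le\sum_e(|l_e|+|r_e|)$, which is at most the number of letter occurrences in the edges of $C$. So the weights of all components sum to at most $\lfloor N/2\rfloor$, and both bounds follow.

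Finally, $p$, $q$, $n_0$, $T$ and $g$ are all $O(N)$ in absolute value. Hence the branches of $C$ can be written down in polynomial time. ∎

## 5 Complexity

By Theorem 1, a basis is computable in polynomial time if the number of list and string variables is bounded. Without such a bound, left-linearity marks a complexity threshold.

**Theorem 4 (Complexity).**

1. *For plain problems in which no list variable occurs twice, a minimal complete set of unifiers can be listed with polynomial delay. In particular, their unifiability is decidable in polynomial time.*
2. *Unifiability is NP-complete. It is NP-hard already for overlays with only `int` and `list` variables in which one rule schema is left-linear and the other uses each list variable at most twice.*
3. *Deciding whether a unification problem has a finite complete set of unifiers is coNP-complete.*

*Proof.* (1) Every component is a single equation and is not periodic. Each list-level branch yields at most one output. A plain set of equations between atoms has at most one branch at each level, so $\mathsf{Unify}$ decides its unifiability in polynomial time.

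First fix the letter equations from preprocessing and the only branch of each anchored component, stopping if this fails. Then choose branches for the edges by depth-first search.

For a partial choice, let $D^*$ consist of the letter equations chosen so far and the following *forced* equations. For each remaining edge $uxv=u'yv'$, equate the $i$-th letters of $u$ and $u'$, and the $i$-th last letters of $v$ and $v'$, whenever both exist. We claim that the choice extends to one that yields an output if and only if $D^*$ is unifiable.

If it extends, the composition in step 5, before restriction, solves $P$ and the chosen letter equations. Hence it solves $D^*$.

Conversely, take a unifier of $D^*$. By Lemma 2(1), it gives a solution of the components already treated. After applying it and cancelling, each remaining edge has the form $\alpha x\beta=y$ or $\alpha x=y\beta$, up to symmetry. These are solved by $\{x\mapsto\mathtt{empty},\,y\mapsto\alpha\beta\}$ and $\{x\mapsto\beta,\,y\mapsto\alpha\}$, respectively. Since $x$ and $y$ occur nowhere else, we obtain a unifier of $P$. By Theorem 3 it is an instance of an output, and by (4) the branch of that output extends the partial choice.

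The search can thus avoid all dead ends by a polynomial test. Its depth and degree are polynomial, and so is its delay.

(2) For membership, guess the two branches and check that the algorithm reaches an output.

For hardness, let $a,b,c$ be integer constants or variables. Let $G(a,b,c)$ be the pair of equations
$$a:x=y:c,\qquad b:x'=y:d,$$
with new list variables $x,x',y$ and a new `int` variable $d$. If $y$ is mapped to a non-empty list, the first items give $a=b$. If $y$ is mapped to `empty`, then $a=c$.

Conversely, if $a=b$, take $y\mapsto a$, $x\mapsto c$ and $x'\mapsto d$. If $a=c$, map $x,x',y$ to `empty` and $d$ to $b$. Thus $G(a,b,c)$ expresses "$a=b$ or $a=c$".

Given a 3-CNF formula, introduce an `int` variable $n_\ell$ for each literal $\ell$. Take $G(0,n_\ell,n_{\neg\ell})$ for each complementary pair. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take $G(t,n_{\ell_1},n_{\ell_2})$ and $G(1,t,n_{\ell_3})$ with a new `int` variable $t$.

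Under a unifier, each clause has a literal of value $1$, and no two complementary literals both have value $1$. So the formula is satisfiable. Conversely, a satisfying assignment gives a unifier with $t=\max(n_{\ell_1},n_{\ell_2})$ for each clause.

Finally, replace each $n_\ell$ on a right side by a copy $n'_\ell$ and add $n_\ell=n'_\ell$. The left and right sides now have disjoint variables. Using them as labels of isolated nodes gives two rule schemata of the stated kind.

(3) By Lemma 1, there is no finite complete set exactly when some output has a parameter. This is checked in NP by guessing the branches. For hardness, add $x:1=y$ and $1:x=y$ with new variables to a problem $P$. The only branch of the new component has a parameter. Hence the enlarged problem has a finite complete set exactly when $P$ is not unifiable. ∎

## 6 Nested Lists

GP 2 labels have two levels, but the method works at any depth. Admit further atoms $f\langle L\rangle$, where $f$ is a free symbol and $L$ is a list. A *nested problem* is a finite set of equations in which every side and every argument list is simple. The limit of one list variable applies to the items of each list separately.

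This includes sequence unification [Kut07], without sequence functions, with at most one sequence variable per argument list. That variable may stand in any position and may be repeated elsewhere. In this section, exponents may be constants or have the form $a+bk$.

**Theorem 5 (Nested lists).** *Every nested problem has a computable basis. Unifiability of nested problems is NP-complete.*

The new difficulty is that an equation between atoms may produce list equations that join components which have already been split. We therefore split repeatedly and intersect the resulting conditions on lengths.

*Proof.* Let $X$ and $\mathcal A$ be the sets of list variables and atoms occurring in $P$ at any depth. In a flat system the atoms are opaque letters. We write $L[\tau]$ for the result of applying $\tau$ only to the list variable among the items of $L$.

*Runs.* Let $S_0$ be $P$, viewed as a flat system over $X$. In round $i$, choose a branch $B_i=(\tau_i,D_i)$ of $S_i$. Partition $\mathcal A$ and the fresh atom variables of $B_i$ by the equivalence generated by $D_i$.

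Discard the choice if a class contains atoms of two different kinds. The kinds are integer expressions, string expressions, and atoms headed by $f$, for each $f$. Otherwise obtain $S_{i+1}$ from $S_i$ by adding $L=M$ for all distinct $f\langle L\rangle,f\langle M\rangle$ in a common class.

The *run* ends when nothing is added, after at most $|\mathcal A|^2+1$ rounds. Denote its last system by $S_*$ and its last branch by $B_*=(\tau_*,D_*)$. Its *cell* is
$$\Lambda=\bigcap_i\ \bigcup_\nu \mathrm{Len}(B_i,\nu).$$
Two different runs first differ by choosing different branches of the same system. By Lemma 2(3), their cells are disjoint.

*Restriction to the cell.* Let $\ell\in\mathrm{Len}(B_*,\nu)$ have core length $n$ on a component $C$ of $S_*$. Since $\delta_e+\delta'_e=0$, we have $\ell(y)-\ell(x)=l_e+r_e$ for every edge.

Each component $C'$ of an earlier $S_i$ lies in such a $C$. As in (2), $\ell$ has a core length $n'$ on $C'$, and $n'-n$ does not depend on $\ell$. By (4), the branch $B_i$ confines $n'$ to one number or to an infinite arithmetic progression. There are three cases.

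- If $B_*$ is Fixed on $C$, these conditions can be tested directly.
- If $B_*$ is Open on $C$, let $p',q'$ be the functions computed for $C'$. All shifts on $C$ vanish, so $p-p'$ and $q-q'$ are constant on $C'$. Both constants are non-negative, because $p'$ and $q'$ attain $0$. Hence $C'$ is balanced and $n'\ge n\ge0$. The condition holds for all $n$ if $B_i$ is Open on $C'$, and for none otherwise.
- If $B_*$ is Periodic on $C$, the admissible values of its parameter form the empty set, a singleton or an infinite arithmetic progression. This set is computable by the Chinese remainder theorem. Split a progression into its first element and the rest.

Discard the run if its cell is empty. Otherwise we obtain finitely many schemata $\tau$ from $\tau_*$, by replacing each parameter $k$ with a constant or with $a+bk$, where $a,b\ge1$. Their length sets, over all valuations, partition $\Lambda$. Delete powers with exponent $0$. Then the set of atom variables in $x\tau_\nu$ does not depend on $\nu$.

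*Output.* Fix such a $\tau$ and the classes of the last round. In each class $K$ of kind $f$, choose a member $f\langle L_K\rangle$. Write $K\to K'$ if an item of $L_K[\tau]$, possibly under a power, lies in $K'$. Discard $\tau$ if $\to$ has a cycle.

Otherwise define $\mathrm{val}(K)$ recursively as $f\langle L_K[\tau]\rangle$ with each atom item replaced by $\mathrm{val}$ of its class. For the other classes, define $\mathrm{val}$ as in step 2. Continue with $\mu$ and steps 3–5 as before, and output $\sigma=\tau\mu\iota\tau'\chi$, restricted to $\mathrm{Var}(P)$.

*Soundness.* Fix a valuation and suppress it. Put $\rho=\iota\tau'\chi$. Let $h$ map each atom of a class $K$ to $\mathrm{val}(K)\rho$ and fix the cores. Then $h$ solves $D_*$, so Lemma 2(1) gives
$$h(L[\tau])=h(M[\tau])\quad\text{for all equations } L=M \text{ of } S_*. \tag{5}$$

We show by structural induction that $t\sigma=h(t)$ for $t\in\mathcal A$, and that $L\sigma=h(L[\tau])$ for every side and argument list $L$ in $P$. For atom variables, integer expressions and string expressions, this follows as in Theorem 2. For $x\in X$ we have $x\sigma=h(x\tau)$ by definition. The claim for a list follows from that for its items.

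For $t=f\langle L\rangle\in K$, either $L$ is $L_K$, or $L=L_K$ belongs to $S_*$ because the run has ended. Thus
$$t\sigma=f\langle h(L[\tau])\rangle=f\langle h(L_K[\tau])\rangle=h(t).$$
Since $P\subseteq S_*$, equation (5) now shows that $\sigma$ unifies $P$.

*Completeness.* A unifier $\theta$ solves $S_0$. If it solves $S_i$, Lemma 2(2) gives a branch $B_i$ and values for the fresh variables under which $\theta$ solves $D_i$. So no kinds clash, and $\theta$ solves $S_{i+1}$.

This yields a run whose cell contains $x\mapsto|x\theta|$. Keep the values of the fresh variables from the last round. By Lemma 2(3), the valuation from that round survives the restriction to the cell. Hence $\tau_\nu\theta=\theta$ for one of the schemata $\tau$ and some $\nu$.

If $K\to K'$, the common value of $K'$ under $\theta$ is a proper subexpression of that of $K$. So $\to$ is acyclic. Give each $w_K$ the value of its class. By induction along $\to$, the expression $\mathrm{val}(K)_\nu\theta$ is the common value of $K$, and therefore $\mu_\nu\theta=\theta$. The factors $\iota$, $\tau'$ and $\chi$ are treated as in Theorem 3.

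*Uniqueness.* The lengths $|x\theta|$ for $x\in X$ determine the run, the schema $\tau$ and the values of its parameters. They thus determine $S'$. The string-level branch and its parameters are then determined as in Theorem 3.

*Complexity.* Guess a run, a schema $\tau$ and a branch of $S'$. There are polynomially many rounds, each with a system of polynomial size. The progressions arise from polynomially many moduli of polynomial size, so they can be computed in binary in polynomial time. None of the tests requires expanding $\mathrm{val}$ or the powers in $\tau$. Hence unifiability is in NP, and hardness follows from Theorem 4. ∎

## 7 Conclusion

Every finite system of equations between GP 2 left-hand labels has a minimal complete set of unifiers that is described by at most $2^{N/2}$ schemata, and this bound is attained. No linearity assumption is needed, and string concatenation and unary minus are covered. Left-linearity does matter for efficiency: unifiability of plain overlays is polynomial when both rule schemata have this property, and NP-complete when only one is required to have it.

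The limit of one list variable per list is a natural boundary for the approach. With two, auxiliary variables express arbitrary word equations, including those without finite parametric solutions [Hme71].

We have not treated rule conditions or the joinability of critical pairs. A confluence checker using our output will need joinability arguments that work for all values of the exponents at once.

## Bibliography

[ESBK26] C. Eisenhofer, T. Seiser, N. Bjørner, L. Kovács. On Solving String Equations via Powers and Parikh Images. arXiv:2603.05273, 2026.

[FW65] N. J. Fine, H. S. Wilf. Uniqueness Theorems for Periodic Functions. *Proceedings of the AMS* 16:109–114, 1965.

[Hme71] Ju. I. Hmelevskii. *Equations in Free Semigroups*. Trudy Mat. Inst. Steklov 107, 1971.

[HP17a] I. Hristakiev, D. Plump. A Unification Algorithm for GP 2 (Long Version). arXiv:1705.02171, 2017. Short version in *Electronic Communications of the EASST* 71, 2015.

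[HP17b] I. Hristakiev, D. Plump. Towards Critical Pair Analysis for the Graph Programming Language GP 2. In *WADT 2016*, LNCS 10644, pp. 153–169. Springer, 2017.

[Hri17] I. Hristakiev. *Confluence Analysis for a Graph Programming Language*. PhD thesis, University of York, 2017.

[Jez16] A. Jeż. One-Variable Word Equations in Linear Time. *Algorithmica* 74(1):1–48, 2016.

[JLMR23] A. Jeż, A. W. Lin, O. Markgraf, P. Rümmer. Decision Procedures for Sequence Theories. In *CAV 2023*. Technical report arXiv:2308.00175.

[Kut07] T. Kutsia. Solving Equations with Sequence Variables and Sequence Functions. *Journal of Symbolic Computation* 42(3):352–388, 2007.

[LS62] R. C. Lyndon, M. P. Schützenberger. The Equation $a^M=b^Nc^P$ in a Free Group. *Michigan Mathematical Journal* 9:289–298, 1962.

[Pla06] W. Plandowski. An Efficient Algorithm for Solving Word Equations. In *STOC 2006*, pp. 467–476. ACM, 2006.

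[Plu12] D. Plump. The Design of GP 2. In *WRS 2011*, EPTCS 82, pp. 1–16, 2012.

[Tur86] V. F. Turchin. The Concept of a Supercompiler. *ACM Transactions on Programming Languages and Systems* 8(3):292–325, 1986.
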